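# RIGIDITY OF LIPSCHITZ RELATIVELY NONEXPANSIVE MAPPINGS THAT FIX A GENERIC HYPERPLANE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $E$ be a uniformly smooth and uniformly convex Banach space. We ask how regular a relatively nonexpansive self-mapping of $E$ can be when only its fixed point set is prescribed. Uniform continuity can always be achieved. If $E$ is separable and not isomorphic to a Hilbert space, however, the following holds for a dense $G_\delta$ set of functionals $e$: a relatively nonexpansive mapping that fixes pointwise a hyperplane with normal $e$ is homogeneous along rays wherever it is locally Lipschitz. In particular, if its fixed point set is a half-space $\{e\ge a\}$ with $a\neq0$, it is Lipschitz near no boundary point. Without separability, if every closed half-space is the fixed point set of a locally $\theta$-Hölder relatively nonexpansive mapping, then $E$ is $(1+\theta)$-uniformly smooth and has cotype $1+1/\theta$. This characterizes Hilbert spaces up to isomorphism and gives the optimal exponent in infinite-dimensional $L_p$ spaces.

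2020 *Mathematics Subject Classification*: 47H09, 47H05, 46B20, 46C15.

*Key words and phrases*: Relatively nonexpansive mapping, Fixed point set, Duality mapping, Resolvent, Type and cotype.

## 1. INTRODUCTION

Throughout, $E$ is a real, uniformly smooth and uniformly convex Banach space of dimension at least two, $J:E\to E^*$ is its normalized duality mapping, and
$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2 .$$
A mapping $S:E\to E$ with nonempty fixed point set $F(S)$ is *quasi-$\phi$-nonexpansive* if
$$\phi(w,Sx)\le\phi(w,x),\quad \forall w\in F(S),\ x\in E. \tag{1.1}$$
It is *relatively nonexpansive* if, in addition, $x_n\rightharpoonup x$ and $Sx_n-x_n\to0$ imply $x\in F(S)$.

Liou [11] combined two such mappings $S,\widetilde S$ with the resolvent $J_r=(J+rT)^{-1}J$ of a maximal monotone operator $T$ and the resolvent $K_r$ of a generalized equilibrium problem with solution set $EP$. We recall his result for data defined on the whole space and satisfying the standing assumptions of [11, Section 3]. At each iterate $x$, his shrinking projection method computes
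$$(1.2)\qquad\begin{cases}\widetilde x=J_rx,\qquad u=K_r\widetilde x,\\ z=J^{-1}(\alpha Ju+(1-\alpha)JSu),\\ Wx=J^{-1}(\beta Ju+(1-\beta)J\widetilde Sz),\end{cases}$$
with parameters $(r,\alpha,\beta)=(r_n,\alpha_n,\beta_n)$, and uses these points to cut down the current feasible set.

**Theorem 1.1.** (see [11, Theorem 3.1]). *Suppose that $\Gamma=EP\cap F(S)\cap F(\widetilde S)\cap T^{-1}0$ is nonempty, that $r_n$, $\alpha_n(1-\alpha_n)$ and $\beta_n(1-\beta_n)$ have positive lower limits, and that $S$ is uniformly continuous. Then the iterates converge in norm to the generalized projection of the initial point onto $\Gamma$.*

The proof in [11] does not actually use the uniform continuity of $S$. The hypothesis nevertheless raises a question, because the limit depends on $S$ only through $F(S)$.

*Does a continuity requirement on a relatively nonexpansive mapping restrict its fixed point set? How much regularity can be gained by replacing the mapping with another one that has the same fixed points?*

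The set $F(S)$ is always closed and convex [12], and each nonempty closed convex set $D$ is the fixed point set of the generalized projection $\Pi_D$. The earlier regularity results known to us concern special mappings of this kind. Alber [1] estimated the modulus of continuity of $\Pi_D$ on bounded sets. Recently, Huang, Peng and Tang [6] obtained Hölder estimates for resolvents and mappings of firmly nonexpansive type in spaces that are $2$-uniformly convex and uniformly smooth of power type.

In the negative direction, Lindenstrauss [9] showed that a subspace of a reflexive space is complemented if it is the range of a uniformly continuous retraction. By the Lindenstrauss–Tzafriri theorem [10], some $\Pi_D$ therefore fails to be uniformly continuous unless $E$ is isomorphic to a Hilbert space. This argument does not answer our question. A relatively nonexpansive mapping need not be a retraction, and it may move points by very small amounts that vary from point to point. The argument also says nothing about hyperplanes, which are always complemented.

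We first observe that uniform continuity places no restriction on $F(S)$ (Proposition 2.1). We then prove the following.

* If $E$ is separable and not isomorphic to a Hilbert space, local Lipschitz continuity forces homogeneity on every quasi-$\phi$-nonexpansive mapping that fixes a hyperplane with generic normal (Theorem 3.1).
* If a nonmeager family of half-spaces missing the origin can be realized by such mappings that are $\theta$-Hölder near the origin, then $E$ is $(1+\theta)$-uniformly smooth and has cotype $1+1/\theta$ (Theorem 3.2).
* All closed balls can be realized with a common Lipschitz constant if and only if $E$ is $2$-uniformly smooth and $2$-uniformly convex (Theorem 3.3).

Section 4 applies these results to the mappings in (1.2), to $L_p$ spaces and to Schatten classes.

## 2. PRELIMINARIES

We write $B(x,r)$ for an open ball, and $\theta$ always lies in $(0,1]$. A mapping is *$\theta$-Hölder near* $x_0$ if $\|Sx-Sy\|\le L\|x-y\|^\theta$ for some $L$ and all $x,y$ in a neighborhood of $x_0$. It is *locally $\theta$-Hölder* on an open set if this holds near each point of the set. For $e\in E^*\setminus\{0\}$ and $a\in\mathbb R$, put
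$$H(e,a)=\{x\in E:\langle x,e\rangle\ge a\}.$$

The mapping $J$ is a norm-preserving, strictly monotone bijection, and $J(\lambda x)=\lambda Jx$ for all real $\lambda$. Its inverse is the duality mapping of $E^*$. Both $J$ and $J^{-1}$ are uniformly continuous on bounded sets; see [4]. The function $\phi$ is nonnegative and satisfies
$$\phi(x,z)=\phi(x,z')+\phi(z',z)+2\langle x-z',Jz'-Jz\rangle. \tag{2.1}$$
In particular, $\phi(z',z)\le2\langle z'-z,Jz'-Jz\rangle$.

The space $E$ is *$p$-uniformly smooth* if its modulus of smoothness is at most a constant multiple of $\tau^p$. It is *$q$-uniformly convex* if its modulus of convexity is at least a positive multiple of $\varepsilon^q$. The space $E$ is $2$-uniformly convex exactly when $E^*$ is $2$-uniformly smooth. If $J$ is $\theta$-Hölder on bounded sets, then $E$ is $(1+\theta)$-uniformly smooth, since $\phi(x\pm y,x)=O(\|y\|^{1+\theta})$ for $\|x\|=1$ and $\|y\|\le1$.

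Let $\varepsilon_i$ be independent random signs. The space $E$ has *type $p$*, respectively *cotype $q$*, if there is a constant $c$ such that all finite families $\{x_i\}$ satisfy
$$\mathbb E\Big\|\sum\varepsilon_ix_i\Big\|\le c\Big(\sum\|x_i\|^p\Big)^{1/p},\quad\text{respectively}\quad\Big(\sum\|x_i\|^q\Big)^{1/q}\le c\,\mathbb E\Big\|\sum\varepsilon_ix_i\Big\|.$$
By Kahane's inequality, the second moment may be used instead of the first. If $E^*$ has type $p$, then $E$ has cotype $p/(p-1)$; see [2].

**Lemma 2.1.** (see [7]). *If $\phi(x_n,y_n)\to0$ and one of the two sequences is bounded, then $x_n-y_n\to0$.*

**Lemma 2.2.** (see [1, 7]). *Let $D\subset E$ be nonempty, closed and convex, and let $\Pi_Dx$ be the minimizer of $\phi(\cdot,x)$ on $D$. For all $w\in D$ and $x\in E$,*
$$\langle w-\Pi_Dx,Jx-J\Pi_Dx\rangle\le0\quad\text{and}\quad\phi(w,\Pi_Dx)\le\phi(w,x).$$

**Lemma 2.3.** (see [13]). *If $E$ is $p$-uniformly smooth, then $\|Jx-Jy\|\le c_1\|x-y\|^{p-1}$ on each bounded set. If $E$ is $q$-uniformly convex, then $\langle x-y,Jx-Jy\rangle\ge c_2\|x-y\|^q$ on each bounded set, with $c_2>0$. The constants are independent of the set when $p=2$ and $q=2$, respectively.*

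**Lemma 2.4.** (Kwapień [8]). *A Banach space of type $2$ and cotype $2$ is isomorphic to a Hilbert space.*

The passage from local regularity of a norm to global properties of the space is a known principle; see Fabian, Whitfield and Zizler [5]. We prove the form needed here.

**Lemma 2.5.**

$(i)$ *If $J$ is $\theta$-Hölder near some point $u_0$, then $E$ has type $1+\theta$.*

$(ii)$ *Let $Y\subset E$ be a closed subspace of codimension at most one, let $z_0\in E$, and let $c>0$, $0<r\le1$. If $\phi(z+y,z)\ge c\|y\|^2$ for all $z\in B(z_0,r)$ and all $y\in Y$ with $\|y\|\le1$, then $E$ has cotype $2$.*

*Proof.* (i) There are $r,L>0$ such that $\phi(u+x,u)\le L\|x\|^{1+\theta}$ whenever $u\in B(u_0,r)$ and $\|x\|\le r$. By Lemma 2.1,
$$m=\inf\{\phi(u_0+x,u_0):\|x\|\ge r\}>0.$$
Suppose that $\sum_{i=1}^n\|x_i\|^{1+\theta}=\eta\le r^{1+\theta}$, and put $X_j=\sum_{i\le j}\varepsilon_ix_i$. Let $N_j$ be this martingale stopped when its norm first reaches or exceeds $r$. The linear terms in $\phi$ have mean zero, so
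$$m\,\mathbb P(\|X_n\|\ge r)\le\mathbb E\,\phi(u_0+N_n,u_0)=\sum_{j=1}^n\mathbb E\,\phi(u_0+N_j,u_0+N_{j-1})\le L\eta .$$
The inequalities of Kahane and Paley–Zygmund give an absolute constant $c_0>0$ with $\mathbb P(\|X_n\|\ge\frac12\mathbb E\|X_n\|)\ge c_0$. If we fix $\eta<c_0m/L$, it follows that $\mathbb E\|X_n\|<2r$. Scaling gives the type inequality.

(ii) Let $y_1,\dots,y_n\in Y$ and $X_j=\sum_{i\le j}\varepsilon_iy_i$, normalized so that $\mathbb E\|X_n\|^2=r^2/4$. Then $\|y_j\|\le r/2$ and $\mathbb P(\|X_j\|<r)\ge3/4$ for every $j$. Hence
$$\mathbb E\|z_0+X_j\|^2-\mathbb E\|z_0+X_{j-1}\|^2=\mathbb E\,\phi(z_0+X_j,z_0+X_{j-1})\ge\tfrac34c\|y_j\|^2 .$$
Summation yields $\frac34c\sum\|y_j\|^2\le(\|z_0\|+1)^2$. Thus $Y$ has cotype $2$, and so does $E$. ■

The positive half of our question is elementary. Part (ii) below is a known type of estimate (compare [1, 6]).

**Proposition 2.1.** *Let $D\subset E$ be nonempty, closed and convex.*

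$(i)$ *There is a relatively nonexpansive mapping $S$ with $F(S)=D$ that is uniformly continuous on all of $E$.*

$(ii)$ *The mapping $\Pi_D$ is relatively nonexpansive. If $E$ is $p$-uniformly smooth and $q$-uniformly convex, then $\Pi_D$ is $\frac{p-1}{q-1}$-Hölder on bounded sets. If $p=q=2$, it is Lipschitz on $E$ with a constant independent of $D$.*

*Proof.* Write $\Pi=\Pi_D$. By Lemma 2.2, $\Pi$ is bounded on bounded sets and
$$\langle\Pi x-\Pi y,J\Pi x-J\Pi y\rangle\le\|\Pi x-\Pi y\|\,\|Jx-Jy\|.$$
With Lemma 2.3, this gives the estimates in (ii). With Lemma 2.1, it shows that $\Pi$ is always uniformly continuous on bounded sets.

For a continuous function $\ell:[0,\infty)\to(0,1]$, define
$$Sx=J^{-1}\big(Jx+\ell(\|x\|)(J\Pi x-Jx)\big).$$
Then $F(S)=D$, and (1.1) follows from Lemma 2.2 and the convexity of $\|\cdot\|^2$. Suppose that $x_n\rightharpoonup x$ and $Sx_n-x_n\to0$. Since $\inf_n\ell(\|x_n\|)>0$, we get $J\Pi x_n-Jx_n\to0$. Hence $\Pi x_n\rightharpoonup x$ and $x\in D$. So $S$ is relatively nonexpansive, and the choice $\ell\equiv1$ completes (ii).

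For (i), choose a decreasing sequence $\{\ell_m\}_{m\ge0}\subset(0,1]$ such that
$$\|J^{-1}(Jx+\lambda(J\Pi x-Jx))-x\|\le\frac1{m+1}\quad\text{for }\|x\|\le m+1,\ 0\le\lambda\le\ell_m.$$
Let $\ell$ be piecewise linear with $\ell(m)=\ell_m$. Then $S-I$ is uniformly continuous on bounded sets and tends to zero at infinity. It is therefore uniformly continuous on $E$. ■

## 3. MAIN RESULTS

Let $e\in E^*\setminus\{0\}$. We call $S:E\to E$ an *$e$-shear* if there is a function $t:E\to\mathbb R$, its *step*, such that
$$JSx=Jx+t(x)e,\quad\forall x\in E. \tag{3.1}$$
The step is continuous wherever $S$ is.

**Lemma 3.1.** *If $S$ is quasi-$\phi$-nonexpansive and $F(S)$ contains a hyperplane $\{w:\langle w,e\rangle=a\}$, then $S$ is an $e$-shear.*

*Proof.* Inequality (1.1) reads
$$\|Sx\|^2-\|x\|^2\le2\langle w,JSx-Jx\rangle. \tag{3.2}$$
The functional $JSx-Jx$ is thus bounded below on the hyperplane, so it vanishes on $\ker e$. ■

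The difficulty is that the step is unknown, and the steps belonging to different functionals $e$ are unrelated. We remove the step by rescaling. For $k\in\mathbb N$, let $G_k^\theta$ be the set of pairs $(u,e)\in E\times(E^*\setminus\{0\})$ with the following property: for each $u'\in B(u,1/k)$ there is $s\in\mathbb R$ such that
$$\big\|J^{-1}(Ju'+(1+s)e)-J^{-1}(Ju+e)\big\|\le k\|u'-u\|^\theta. \tag{3.3}$$
These sets depend only on $E$ and $\theta$, and they increase with $k$.

They are also closed in $E\times(E^*\setminus\{0\})$. To see this, let $(u_n,e_n)\in G_k^\theta$ converge to $(u,e)$ with $e\ne0$, and fix $u'\in B(u,1/k)$. For large $n$ there are corresponding numbers $s_n$. They are bounded by (3.3), and any cluster point serves for $(u,e)$.

**Lemma 3.2.** *Let $S$ be an $e$-shear that is $\theta$-Hölder near $x_0$. Suppose that $t(x_0)\ne0$ and that $\lambda\mapsto t(\lambda x_0)/\lambda$ is constant on no neighborhood of $1$. Then there are $k\in\mathbb N$ and $c\neq0$ such that $(u,e)\in G_k^\theta$ for all $u$ near $cx_0$. If $\theta=1$ and $S$ is $L$-Lipschitz on $E$, any integer $k\ge\max\{L,1\}$ may be used.*

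*Proof.* Choose $r,L>0$ and $M\ge1$ such that, on $B(x_0,2r)$, the mapping $S$ is $\theta$-Hölder with constant $L$ and $1/M\le|t|\le M$. Let $x\in B(x_0,r)$, $u=x/t(x)$ and $\|u'-u\|<r/M$. Put $x'=t(x)u'$ and $1+s=t(x')/t(x)$. By the homogeneity of $J$, the left side of (3.3) equals
$$\frac{\|Sx'-Sx\|}{|t(x)|}\le L|t(x)|^{\theta-1}\|u'-u\|^\theta .$$
Hence, for $k\ge\max\{LM,M/r\}$,
$$(x/t(x),e)\in G_k^\theta,\quad\forall x\in B(x_0,r). \tag{3.4}$$
In the globally Lipschitz case the same computation applies to every $u'$, and $k\ge L$ suffices.

Now choose $\lambda_1>0$ with $\lambda_1x_0\in B(x_0,r)$ and $\lambda_1/t(\lambda_1x_0)\ne1/t(x_0)$. Let $c\ne0$ lie strictly between these two numbers. For every $x$ close to $x_0$, the segment $[x,\lambda_1x]$ lies in $B(x_0,r)$, and $c$ lies between $\lambda_1/t(\lambda_1x)$ and $1/t(x)$. The intermediate value theorem gives a point $\lambda x$ of this segment with $\lambda/t(\lambda x)=c$. By (3.4), $(cx,e)\in G_k^\theta$. ■

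The next proposition is the core of the paper.

**Proposition 3.1.** *Suppose that $(u_0,e_0)$ is an interior point of $G_k^\theta$. Then $J$ is $\theta$-Hölder near $u_0$, and $E$ has type $1+\theta$. If $\theta=1$, then $E$ is isomorphic to a Hilbert space.*

*Proof.* The function $\lambda\mapsto\langle J^{-1}(Ju_0+\lambda e_0),e_0\rangle$ is strictly increasing. After replacing $e_0$ by a nearby multiple, we may therefore assume that $z_0=J^{-1}(Ju_0+e_0)$ satisfies $\gamma:=|\langle z_0,e_0\rangle|>0$.

**Step 1.** There are $r\in(0,1)$ and $M\ge1$ such that, for all $u,u'\in B(u_0,r)$ and $e\in B(e_0,r)$, inequality (3.3) holds with some $s$ satisfying
$$|s|\le M\big(\|u'-u\|^\theta+\|Ju'-Ju\|\big). \tag{3.5}$$

Take $r<1/(2k)$ with $B(u_0,r)\times B(e_0,r)\subset G_k^\theta$. Given $u,u',e$, choose $s$ as in (3.3) and put
$$z=J^{-1}(Ju+e),\qquad z'=J^{-1}(Ju'+(1+s)e).$$
Since $\|z'-z\|\le k(2r)^\theta$, we can take $r$ so small that every $\bar z\in[z,z']$ satisfies $\|\bar z-z_0\|\le1$ and $|\langle\bar z,e\rangle|\ge\gamma/2$. The nonnegativity of $\phi(z,z')$ and $\phi(z',z)$ gives
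$$\langle z,Jz'-Jz\rangle\le\tfrac12(\|z'\|^2-\|z\|^2)\le\langle z',Jz'-Jz\rangle .$$
So the middle term equals $\langle\bar z,Ju'-Ju+se\rangle$ for some $\bar z\in[z,z']$. Consequently,
$$\tfrac\gamma2|s|\le(\|z_0\|+1)\big(k\|u'-u\|^\theta+\|Ju'-Ju\|\big),$$
which proves (3.5).

**Step 2.** The mapping $J$ is $\theta$-Hölder near $u_0$.

We apply one pair $u,u'$ repeatedly while moving the functional. Fix linearly independent $f_1,f_2\in B(e_0,r/2)$. There is $c>0$ such that
$$\max_{i=1,2}\operatorname{dist}(h,\mathbb Rf_i)\ge c\|h\|,\quad\forall h\in E^*.$$
Put $M_1=1+2M(\|e_0\|+1)$ and $\sigma=\min\{r/2,\,c/(4M)\}$.

Let $u\ne u'$ lie in $B(u_0,r)$, and write $\delta=\|u'-u\|$, $h=Ju'-Ju$ and $\eta=\|h\|$. By restricting $u,u'$ to a smaller neighborhood of $u_0$, we ensure that $\eta\le\sigma/M_1$. We must bound $\eta/\delta^\theta$, so we may assume that $\eta\ge\delta^\theta$. The Hahn–Banach theorem and reflexivity give $g_0\in\{f_1,f_2\}$ and a unit vector $v\in E$ with
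$$\langle v,g_0\rangle=0,\qquad\langle v,h\rangle\ge c\eta .$$

Let $n=\lfloor\sigma/(M_1\eta)\rfloor$, so that $n\ge\sigma/(2M_1\eta)$. For $0\le j<n$, let $s_j$ be supplied by Step 1 for the triple $(u,u',g_j)$, and define
$$g_{j+1}=(1+s_j)g_j+h .$$
Inductively, $|s_j|\le2M\eta$ and $\|g_{j+1}-g_j\|\le M_1\eta$. Hence $\|g_j-g_0\|\le\sigma$ for $j\le n$, and the construction stays in $B(e_0,r)$. Moreover,
$$\langle v,g_{j+1}-g_j\rangle\ge c\eta-2M\eta\sigma\ge c\eta/2 .$$
The points $y_j=J^{-1}(Ju+g_j)$ therefore satisfy
$$\|Jy_n-Jy_0\|\ge\frac{nc\eta}2\ge\frac{c\sigma}{4M_1}.$$
They lie in a fixed bounded set, on which $J$ is uniformly continuous. Thus $\|y_n-y_0\|\ge\kappa$ for some $\kappa>0$ independent of $u$ and $u'$.

On the other hand, $Ju+g_{j+1}=Ju'+(1+s_j)g_j$, so (3.3) gives $\|y_{j+1}-y_j\|\le k\delta^\theta$. It follows that
$$\kappa\le nk\delta^\theta\le\frac{\sigma k}{M_1}\cdot\frac{\delta^\theta}\eta ,$$
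as required. By Lemma 2.5(i), $E$ has type $1+\theta$.

**Step 3.** If $\theta=1$, the hypothesis of Lemma 2.5(ii) holds near $z_0$ with $Y=\ker Ju_0$.

This time we keep the point $z$ fixed and move the pair $u,u'$ along a segment. By Step 2, after decreasing $r$ and increasing $M$, we may assume in Step 1 that
$$\|Ju'-Ju\|\le M\|u'-u\|\quad\text{and}\quad|s|\le M\|u'-u\|. \tag{3.6}$$
Choose $\rho\in(0,1]$ such that $J^{-1}(Ju_0+\zeta)\in B(u_0,r/(2M))$ whenever $\|\zeta\|\le\rho$. Fix $z$ with $\|Jz-Jz_0\|<r/2$, a vector $y\in Y$ with $0<\|y\|\le1$, and $n\in\mathbb N$. Put $\Delta=\phi(z+y,z)$. By (2.1),
$$\langle y,Jz'-Jz\rangle\le\tfrac12\Delta+\|z'-z\|\,\|Jz'-Jz\|,\quad\forall z'\in E. \tag{3.7}$$
The choices $z'=(1\pm1/n)z$ give
$$|\langle y,Jz\rangle|\le\tfrac n2\Delta+\tfrac1n\|z\|^2. \tag{3.8}$$

Let $\bar u=J^{-1}(Ju_0+\rho Jy/\|y\|)$, and for $0\le j\le n$ put
$$u_j=u_0+\tfrac jn(\bar u-u_0),\qquad g_j=Jz-Ju_j,\qquad a_j=\langle y,Ju_j\rangle .$$
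Then $a_0=0$, $a_n=\rho\|y\|$ and $\|u_{j+1}-u_j\|\le1/(2Mn)$. Also,
$$\|g_j-e_0\|\le\|Jz-Jz_0\|+\|Ju_j-Ju_0\|<r .$$
Apply Step 1 and (3.6) to $(u_j,u_{j+1},g_j)$, noting that $J^{-1}(Ju_j+g_j)=z$ for every $j$. We obtain $s_j$ and $z_j'$ with $|s_j|\le1/(2n)$, $\|z'_j-z\|\le k/(2n)$ and
$$Jz_j'-Jz=Ju_{j+1}-Ju_j+s_jg_j=Ju_{j+1}-(1+s_j)Ju_j+s_jJz .$$
The first expression shows that $\|Jz'_j-Jz\|\le(2+\|e_0\|)/(2n)$. Inserting the second into (3.7) and using (3.8), we find that
$$a_{j+1}\le(1+s_j)a_j+\Delta+M_2/n^2 ,$$
where $M_2\ge1$ is independent of $z,y,n$ and $j$. Since $0<1+s_j\le1+\frac1{2n}$ and $(1+\frac1{2n})^n<2$, iteration yields
$$\rho\|y\|\le2n\Delta+2M_2/n .$$
Take $n=\lceil4M_2/(\rho\|y\|)\rceil$, which is at most $5M_2/(\rho\|y\|)$. Then
$$\phi(z+y,z)=\Delta\ge\frac{\rho^2}{20M_2}\|y\|^2 .$$
This proves Step 3. Thus, when $\theta=1$, the space $E$ has type $2$ and cotype $2$, and Lemma 2.4 applies. ■

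Our main theorem follows by a category argument.

**Theorem 3.1.** *Let $E$ be separable, and assume one of the following:*

$(a)$ *$\theta=1$ and $E$ is not isomorphic to a Hilbert space;*

$(b)$ *$E$ does not have type $1+\theta$.*

*Then there is a dense $G_\delta$ set $\mathcal G\subset E^*\setminus\{0\}$ with the following properties. Let $e\in\mathcal G$, and let $S:E\to E$ be a quasi-$\phi$-nonexpansive mapping whose fixed point set contains a hyperplane $\{w:\langle w,e\rangle=a\}$.*

$(i)$ *If $S$ is locally $\theta$-Hölder on an open set $\Omega$, then $S(\lambda x)=\lambda Sx$ whenever $\lambda>0$ and $[x,\lambda x]\subset\Omega$.*

$(ii)$ *If $a\ne0$ and $F(S)$ is either this hyperplane or the half-space $H(e,a)$, then $S$ is $\theta$-Hölder near no point of the hyperplane.*

*Proof.* Let $\{B_m\}$ be a countable base of nonempty open subsets of $E$, and put
$$P_{k,m}=\{e\ne0:B_m\times\{e\}\subset G_k^\theta\}.$$
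Each $P_{k,m}$ is closed in $E^*\setminus\{0\}$. It has empty interior, because $G_k^\theta$ has empty interior by Proposition 3.1. Let $\mathcal G$ be the complement of $\bigcup_{k,m}P_{k,m}$ in $E^*\setminus\{0\}$. By Baire's theorem, $\mathcal G$ is a dense $G_\delta$ set.

(i) By Lemma 3.1, $S$ is an $e$-shear, and its step $t$ is continuous on $\Omega$. Consider $\chi(\mu)=t(\mu x)/\mu$ on the interval with endpoints $1$ and $\lambda$. If $\chi(\mu)\ne0$, then $\chi$ is constant near $\mu$. Otherwise Lemma 3.2, applied at $x_0=\mu x$, would place $e$ in some $P_{k,m}$.

Every nonzero level set of $\chi$ is therefore both open and closed in the interval, so $\chi$ is constant. Thus $t(\lambda x)=\lambda t(x)$, and (3.1) gives $S(\lambda x)=\lambda Sx$.

(ii) Suppose that $S$ is $\theta$-Hölder near a point $w$ of the hyperplane. By (i), $\lambda w\in F(S)$ for all $\lambda$ near $1$. Since $a\ne0$, some of these points satisfy $\langle\lambda w,e\rangle<a$, a contradiction. ■

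**Remark 3.1.** The restriction to generic $e$ cannot be dropped. If $E=\mathbb R\oplus_2X$, then $(\tau,x)\mapsto(\max\{\tau,a\},x)$ is a $1$-Lipschitz generalized projection onto a half-space, for every uniformly smooth and uniformly convex $X$.

At the origin, the same method needs no separability and gives a cotype bound for every exponent.

**Theorem 3.2.** *Suppose that, for a nonmeager set of $e\in E^*\setminus\{0\}$, the half-space $H(e,1)$ is the fixed point set of a quasi-$\phi$-nonexpansive mapping that is $\theta$-Hölder near $0$. The neighborhoods and the Hölder constants may depend on $e$. Then $E$ is $(1+\theta)$-uniformly smooth, and it has type $1+\theta$ and cotype $1+1/\theta$.*

*Proof.* By Lemma 3.1, each such $e$ admits an $e$-shear that is $\theta$-Hölder near $0$ and has $t(0)\ne0$. Only this fact will be used. Lemma 3.2 with $x_0=0$ shows that $e$ belongs to one of the relatively closed sets
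$$P_k=\{e\ne0:B(0,1/k)\times\{e\}\subset G_k^\theta\}.$$
Hence some $P_k$ has an interior point $e_0$, and $(0,e_0)$ is interior to $G_k^\theta$. By Proposition 3.1, $E$ has type $1+\theta$ and $J$ is $\theta$-Hölder near $0$. By homogeneity, $J$ is $\theta$-Hölder on every bounded set, so $E$ is $(1+\theta)$-uniformly smooth.

Next let $(u,e)\in G_k^\theta$ with $\|u\|<\min\{1/k,\|e\|\}$, and put $z=J^{-1}(e+Ju)$. Taking $u'=0$ in (3.3), we find $s$ with
$$\|(1+s)J^{-1}e-z\|\le k\|u\|^\theta. \tag{3.9}$$
From $\langle z,e\rangle=\|z\|^2-\langle z,Ju\rangle$ and $\big|\|z\|-\|e\|\big|\le\|u\|$, we get
$$\big|\langle z,e\rangle-\|e\|^2\big|\le5\|e\|\,\|u\|.$$
Pairing the vector in (3.9) with $e$ now gives $|s|\,\|e\|\le k\|u\|^\theta+5\|u\|$. Therefore
$$\|J^{-1}(e+Ju)-J^{-1}e\|\le2k\|u\|^\theta+5\|u\|. \tag{3.10}$$
Since $J$ is onto and preserves norms, (3.10) shows that $J^{-1}$ is $\theta$-Hölder near $e_0$. By Lemma 2.5(i) applied to $E^*$, the dual has type $1+\theta$. Hence $E$ has cotype $1+1/\theta$. ■

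**Theorem 3.3.** *The following conditions are equivalent.*

$(i)$ *$E$ is $2$-uniformly smooth and $2$-uniformly convex.*

$(ii)$ *There is $L$ such that every nonempty closed convex subset of $E$ is the fixed point set of an $L$-Lipschitz relatively nonexpansive self-mapping of $E$.*

$(iii)$ *Condition (ii) holds for closed half-spaces.*

$(iv)$ *Condition (ii) holds for closed balls.*

*Proof.* Proposition 2.1 gives (i)$\Rightarrow$(ii), and (ii) contains (iii) and (iv).

**Step 1.** Under (iii) or (iv), each $e\ne0$ admits an $L$-Lipschitz $e$-shear $S$ with $S0\ne0$.

Under (iii), apply Lemma 3.1 to $H(e,1)$. Assume (iv), normalize $\|e\|=1$, and put $v=J^{-1}e$. Let $S_n$ realize the closed ball with center $(n+1)v$ and radius $n$. This ball contains $v$ but not $0$, so $\sigma_n=\|S_n0\|$ lies in $(0,1+L]$. The mappings $Q_nx=S_n(\sigma_nx)/\sigma_n$ are $L$-Lipschitz and satisfy $\|Q_n0\|=1$.

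For fixed $x$, the sequence $\zeta_n=JQ_nx-Jx$ is bounded. Apply (3.2) to $S_n$ at $\sigma_nx$ and minimize over the ball. This gives
$$(n+1)\langle v,\zeta_n\rangle-n\|\zeta_n\|\ge-\tfrac12(1+L)\|x\|^2 .$$
Hence
$$\phi(\|\zeta_n\|v,J^{-1}\zeta_n)=2\|\zeta_n\|\big(\|\zeta_n\|-\langle v,\zeta_n\rangle\big)\to0.$$
By Lemma 2.1 and the uniform continuity of $J$ on bounded sets, $\zeta_n-\|\zeta_n\|e\to0$.

Fix a free ultrafilter on $\mathbb N$, and let $t(x)$ be the limit of $\|\zeta_n\|$ along it. Along this ultrafilter, $Q_nx$ converges in norm to $Sx=J^{-1}(Jx+t(x)e)$. The limit $S$ is $L$-Lipschitz and $\|S0\|=1$.

**Step 2.** The conclusion of Step 1 implies (i).

The proof of Theorem 3.2 shows that $E$ is $2$-uniformly smooth. Fix an integer $k\ge\max\{L,1\}$. By the last assertion of Lemma 3.2 and by (3.10), every $e\ne0$ satisfies
$$\limsup_{\zeta\to0}\frac{\|J^{-1}(e+\zeta)-J^{-1}e\|}{\|\zeta\|}\le2k+5 .$$
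The same bound is obvious at $e=0$. Applying it along segments, we see that $J^{-1}$ is Lipschitz. Thus $E^*$ is $2$-uniformly smooth and $E$ is $2$-uniformly convex. ■

**Corollary 3.1.** *A Banach space is isomorphic to a Hilbert space if and only if it has an equivalent uniformly smooth and uniformly convex norm for which every closed half-space is the fixed point set of a locally Lipschitz relatively nonexpansive mapping.*

*Proof.* For a Hilbert norm, use metric projections. The converse follows from Theorem 3.2 with $\theta=1$ and Lemma 2.4. ■

**Corollary 3.2.** *Let $E$ be $2$-uniformly convex. Every nonempty closed convex subset of $E$ is the fixed point set of a locally $\theta$-Hölder relatively nonexpansive mapping if and only if $E$ is $(1+\theta)$-uniformly smooth.*

*Proof.* Combine Theorem 3.2 with Proposition 2.1(ii). ■

Power-type smoothness, which is assumed in [6], is therefore necessary in this setting even when all relatively nonexpansive mappings are allowed.

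## 4. APPLICATIONS

We return first to (1.2). By [11, (4.1), Lemma 4.1(i) and Proposition 2.1], we have $F(J_r)=T^{-1}0$ and $F(K_r)=EP$, and each $R\in\{J_r,K_r\}$ satisfies
$$\phi(w,Rx)+\phi(Rx,x)\le\phi(w,x),\quad\forall w\in F(R),\ x\in E. \tag{4.1}$$

**Theorem 4.1.** *Let $E$ be separable and not isomorphic to a Hilbert space. Let $\mathcal G$ be given by Theorem 3.1 with $\theta=1$, and let $H=H(e,a)$ with $e\in\mathcal G$ and $a\ne0$. For $r>0$ and $\alpha,\beta\in(0,1)$, none of the following mappings is Lipschitz near any boundary point of $H$:*

$(i)$ *$J_r$, if $T^{-1}0=H$;*

$(ii)$ *$K_r$, if $EP=H$;*

$(iii)$ *the mapping $W$ in (1.2), if $\Gamma=H$.*

*Proof.* Parts (i) and (ii) follow from (4.1) and Theorem 3.1(ii). For (iii), let $w\in\Gamma$. Convexity of $\|\cdot\|^2$, together with (1.1) and (4.1), gives
$$\phi(w,Wx)\le\beta\phi(w,u)+(1-\beta)\phi(w,z)\le\phi(w,u)\le\phi(w,\widetilde x)\le\phi(w,x).$$
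If $Wx=x$, equality holds throughout. Then $u=\widetilde x=x$ by (4.1), and $\phi(w,z)=\phi(w,x)$. Strict convexity of $\|\cdot\|^2$ on $E^*$ forces $Sx=x$. So $z=x$, and the last line of (1.2) gives $\widetilde Sx=x$.

Conversely, $W$ fixes every point of $\Gamma$. Thus $W$ is quasi-$\phi$-nonexpansive with $F(W)=H$, and Theorem 3.1(ii) applies. ■

For $1<p<\infty$ with $p\ne2$, put $\theta_p=\min\{p-1,\ 1/(p-1)\}$.

**Theorem 4.2.** *Let $X$ be an infinite-dimensional $L_p(\mu)$ space or the Schatten $p$-class on $\ell_2$.*

$(i)$ *In the usual norm, every nonempty closed convex subset of $X$ is the fixed point set of a relatively nonexpansive mapping that is $\theta_p$-Hölder on bounded sets.*

$(ii)$ *Give $X$ any equivalent uniformly smooth and uniformly convex norm, and let $\theta>\theta_p$. For all $e$ outside a meager set, $H(e,1)$ is not the fixed point set of any quasi-$\phi$-nonexpansive mapping that is $\theta$-Hölder near $0$.*

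*Proof.* The usual norm is $\min\{p,2\}$-uniformly smooth and $\max\{p,2\}$-uniformly convex [3], so (i) follows from Proposition 2.1. Since $X$ contains $\ell_p$, type $1+\theta$ requires $1+\theta\le p$, and cotype $1+1/\theta$ requires $1+1/\theta\ge p$. Theorem 3.2 now gives (ii). ■

For the usual norm of $L_p[0,1]$, a direct computation removes both the genericity and the homogeneous exception from Theorem 3.1.

**Theorem 4.3.** *Let $E=L_p[0,1]$ with its usual norm, where $1<p<\infty$ and $p\ne2$, and let $\theta>\theta_p$. Let $S$ be a quasi-$\phi$-nonexpansive mapping whose fixed point set contains a closed hyperplane. Then $S$ is the identity on every open set on which it is locally $\theta$-Hölder.*

*Proof.* Write $b^{\langle\gamma\rangle}=|b|^\gamma\operatorname{sgn}b$, so that $Jx=\|x\|^{2-p}x^{\langle p-1\rangle}$ for $x\neq0$. By Lemma 3.1, $S$ is an $e$-shear for some $e\ne0$.

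Suppose that the step $t$ does not vanish identically on the given open set. By continuity, $t(x_0)\ne0$ at some point $x_0\notin\mathbb RJ^{-1}e$ of that set. Both $x_0$ and $Sx_0$ are then nonzero. On a small ball $B$ about $x_0$, the mapping $S$ is $\theta$-Hölder and
$$(Sx)^{\langle p-1\rangle}=\mu(x)\,x^{\langle p-1\rangle}+\nu(x)\,e,$$
where $\mu(x)=(\|Sx\|/\|x\|)^{p-2}$ and $\nu(x)=\|Sx\|^{p-2}t(x)$. These functions are continuous, and we may assume that $\mu$ and $|\nu|$ lie between two positive constants on $B$.

Choose $N>0$ with $N^{p-1}>\sup_B|\nu|/\mu$, and put $g=e^{\langle1/(p-1)\rangle}\in L_p$. Let $I_1,I_2$ be disjoint subsets of $\{e\ne0\}$ of positive measure. Define $x(b_1,b_2)$ to be $b_ig$ on $I_i$ and $x_0$ elsewhere. If $I_1,I_2$ are small enough, then $x(b_1,b_2)\in B$ whenever $|b_1|,|b_2|\le N+1$.

On $I_i$ we have $Sx(b_1,b_2)=c_ig$, where $c_i^{\langle p-1\rangle}=\mu b_i^{\langle p-1\rangle}+\nu$ and $\mu,\nu$ are evaluated at $x(b_1,b_2)$. The numbers $c_i$ are $\theta$-Hölder functions of $(b_1,b_2)$, and
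$$c_1^{\langle p-1\rangle}-c_2^{\langle p-1\rangle}=\mu\,\big(b_1^{\langle p-1\rangle}-b_2^{\langle p-1\rangle}\big). \tag{4.2}$$

Let $p<2$. At $(0,0)$ we have $c_1=c_2\ne0$. At $(\delta,0)$, the left side of (4.2) is therefore $O(\delta^\theta)$ as $\delta\downarrow0$, while the right side is at least a positive multiple of $\delta^{p-1}$. Hence $\theta\le p-1$.

Let $p>2$. By the choice of $N$ and the intermediate value theorem, there is $b\in(-N,N)$ such that $c_1=c_2=0$ at $(b,b)$. Since $\nu\ne0$, we have $b\ne0$. At $(b+\delta,b)$, the left side of (4.2) is $O(\delta^{\theta(p-1)})$, while the right side is at least a positive multiple of $\delta$. Hence $\theta\le1/(p-1)$.

Both cases contradict $\theta>\theta_p$. ■

**Remark 4.1.** We do not know whether, in a general separable space that is not isomorphic to a Hilbert space, the homogeneous mappings left open by Theorem 3.1(i) can differ from the identity for a nonmeager set of $e$. Also, Theorem 3.3 concerns a common Lipschitz constant. It does not decide which individual bounded sets have Lipschitz realizations.
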